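# LOWER BOUNDS FOR OUTLIER DETECTION IN TIME SERIES WITH STRUCTURED PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a Wiener process from noisy data when the pattern of outliers is subject to a prior. Throughout, observation times are equally spaced and the noise is i.i.d. If each outlier is simply charged a cost, the problem is known to be solvable in quadratic time. We show that this is lost under every stationary finite-range prior that makes outliers dependent. For each such prior there are infinitely many fixed noise variances at which the problem with time-varying outlier costs is NP-hard. At these variances, every ideal conic quadratic formulation for $n$ observations has size $2^{\Omega(\sqrt n)}$, and every ideal semidefinite formulation has size $2^{\Omega(n^{1/13})}$. For the three priors proposed by Gómez (isolated outliers and, with a cardinality constraint, clustered outliers or few anomalies), we prove NP-hardness at suitable variances without time-varying costs. The results concern exact solutions and exact formulations.

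**Key words.** Outlier detection, mixed-integer optimization, convexification, extension complexity, NP-hardness

**AMS subject classifications.** 90C11, 90C22, 90C60

## 1. Introduction

Outliers in a time series often follow a pattern. Recording errors tend to be isolated, while a failing sensor corrupts a whole stretch of data. Gómez [10] formulates the joint removal of outliers and estimation of a Wiener process as a mixed-integer problem, and describes the convex hull associated with two consecutive observations. An attraction of this approach is that knowledge of the pattern can be added through linear constraints. Three such priors are proposed in [10, Appendix A].

It has since been shown that, without constraints on the pattern, dynamic programming solves the problem in quadratic time [4]. Priors that involve only nearby observations are also easy to handle by dynamic programming. One might therefore expect to combine the two recursions, and perhaps to extend the two-period hull of [10] to a compact ideal formulation of the whole model. In this paper we show that the first is impossible in general unless P = NP, and that the second is impossible in general.

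**Contributions and outline.** We classify all stationary finite-range priors. Either the prior charges the same amount for each outlier, and the algorithm of [4] applies, or there are infinitely many noise variances at which linear optimization over the model is NP-hard and its convex hull has no semidefinite formulation of polynomial size (Theorem 3.1). The constraints $z_i+z_{i+1}\le1$ already fall in the second case, as does an arbitrarily small penalty on changes of regime. We also prove that the original *maximum a posteriori* (MAP) problem of [10] is NP-hard, at suitable variances, under each of its three priors; two of them are combined with the usual cardinality constraint (Theorem 3.2).

In all these results the quadratic form is fixed in advance, and has the same coefficients in every period. This is the main difficulty, since the reduction must be carried by the linear terms alone.

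In §2 we give the model and review related work. In §3 we state the results. In §4 we derive them from an encoding theorem, which is proved in §5. We conclude in §6.

**Notation.** A prime denotes transposition, $e$ is the vector of ones, $e_i$ is a unit vector, and $\circ$ is the entrywise product. Binary vectors are also written as words, with exponents denoting repetition. Norms without a subscript are Euclidean or spectral.

## 2. Background

### 2.1. Model

A Wiener process is observed at times $1,\dots,n$ with independent $\mathcal N(0,\sigma^2)$ noise. Let $y\in\mathbb R^n$ be the data, let $\kappa=\sigma^{-2}$, and let $z_i=1$ indicate that observation $i$ is discarded. With $x_0=0$, the cost of fitting the remaining data is

$$f(z)=\min_{x\in\mathbb R^n}\ \sum_{i=1}^n(x_i-x_{i-1})^2+\kappa\sum_{i=1}^n(1-z_i)(y_i-x_i)^2. \tag{2.1}$$

The first sum is $x'\Sigma^{-1}x$, where $\Sigma_{ij}=\min\{i,j\}$. Up to a factor of two, the MAP problem [10, (3.4)] over a set $Z\subseteq\{0,1\}^n$ of patterns is

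$$\min_{z\in Z}\ f(z)-\ln(2\pi\sigma^2)\,e'z. \tag{2.2}$$

Besides the cardinality constraint $e'z\le k$, the following constraints appear in [10, §A.1–A.2]. We set $z_i=0$ outside $\{1,\dots,n\}$.

$$\text{Low density:}\qquad \sum_{j=i}^{i+b}z_j\le1\quad\text{for all } i. \tag{2.3}$$

$$\text{High density:}\qquad \sum_{j=i-b}^{i+b}z_j\ge(b+1)z_i\quad\text{for all } i. \tag{2.4}$$

$$\text{Anomaly sparsity:}\qquad \sum_{i=1}^{n-1}|z_{i+1}-z_i|\le b. \tag{2.5}$$

### 2.2. Local priors and ideal formulations

A *local prior* is a function

$$\Pi(z)=\sum_{i\in\mathbb Z}\omega(z_i,\dots,z_{i+R}),\qquad \omega:\{0,1\}^{R+1}\to\mathbb Q\cup\{\infty\},\quad\omega(0)=0,$$

where $R$ and $\omega$ are fixed. It is *independent* if there is $\lambda\in\mathbb Q\cup\{\infty\}$ such that $\Pi(z)=\lambda e'z$ for every finitely supported $z\ne0$. Otherwise it is *dependent*. For $b\ge1$, constraints (2.3) and (2.4) define dependent priors with values in $\{0,\infty\}$. The Markov penalty $\lambda\sum_i|z_{i+1}-z_i|$ is dependent for every rational $\lambda\neq0$.

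The $n$-period version of the set convexified in [10, Theorem 4.2] is

$$X_n=\Big\{(x,z,v,s)\in\mathbb R^n\times\{0,1\}^n\times\mathbb R^n\times\mathbb R:\ v\circ(e-z)=0,\ \ x'\Sigma^{-1}x+\kappa\|x-v\|^2+\Pi(z)\le s\Big\}.$$

Minimizing the affine function $s-2\kappa y'(x-v)+\kappa\|y\|^2+c'z$ over $X_n$ amounts to solving

$$\min_{z\in\{0,1\}^n}\ f(z)+\Pi(z)+c'z. \tag{2.6}$$

An *ideal formulation* represents $\operatorname{cl\,conv}(X_n)$ as an affine image of an affine section of a cone. For a *conic quadratic* formulation, the cone is a product of rays and second-order cones, and the size is its dimension. For a *semidefinite* formulation, it is a positive semidefinite cone, and the size is the order of the matrices. Additional variables and arbitrary real coefficients are allowed.

### 2.3. Literature review

Problems without constraints on $z$ are well understood. Han, Gómez and Pang [12] solve Markov random field problems with indicators by submodular minimization. Bhathena et al. [4] minimize a positive definite quadratic with indicators in $O(n^2)$ operations when its support graph is a tree. The graph of the quadratic in $X_n$ is a path with a leaf attached to each vertex, so their algorithm solves (2.6) for independent priors.

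Choi et al. [7] construct ideal conic quadratic formulations from decision diagrams, and allow constraints on $z$ that have a dynamic programming representation. For trees, their size bound is polynomial when the number of leaves is fixed. Our results show that, with such constraints, no construction can be polynomial in the number of leaves. Approximation schemes for banded problems are given in [5, 11]. Fattahi and Gómez [8] give formulations that are exact with high probability for random data. They also report that the unconstrained problem is NP-hard for general matrices of bandwidth two. That result does not cover the matrix studied here, for which the unconstrained problem is easy. We know of no earlier hardness result or formulation lower bound for (2.2) under (2.3)–(2.5).

We use several existing ideas. Lerner and Parr [14] encode subset sum in a Gaussian chain with discrete switches. In their reduction the conditional distributions depend on the instance, which is not possible here. Subset sum and knapsack polytopes are used to transfer formulation lower bounds in [1, 16]. Transfer matrices and the product formula for the inverse of a tridiagonal matrix are classical, and coincidences between different products of $2\times2$ matrices are studied in [6].

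## 3. Lower bounds

**THEOREM 3.1.** *Let $\Pi$ be a dependent local prior. There is an unbounded set of algebraic numbers $\sigma^2$, for each of which the following statements hold.*

1. *Computing an optimal solution of (2.6), given rational $y$ and $c$, is NP-hard.*
2. *There is a constant $C$ with the following property. If $\Xi\ne\emptyset$ is the set of solutions in $\{0,1\}^m$ of a system of linear equations with integer coefficients, and $n\ge Cm$, then $\operatorname{conv}(\Xi)$ is an affine image of a face of $\operatorname{cl\,conv}(X_n)$.*
3. *Every ideal conic quadratic formulation of $X_n$ has size $2^{\Omega(\sqrt n)}$, and every ideal semidefinite formulation has size $2^{\Omega(n^{1/13})}$.*

Thus, unless P = NP, the independent priors are the only local priors for which (2.6) is tractable at every noise level. Statement 3 needs no complexity assumption.

The costs $c_i$ in Theorem 3.1 may vary with $i$. For the priors of [10], this freedom is not needed.

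**THEOREM 3.2.** *In each of the following cases there is an unbounded set of algebraic numbers $\sigma^2$, for each of which computing an optimal solution of (2.2), given rational $y$, is NP-hard.*

1. *$Z$ is given by (2.3), for any fixed $b\ge1$.*
2. *$Z$ is given by (2.4), for any fixed $b\ge1$, and by $e'z\le k$, where $k$ is part of the input.*
3. *$Z$ is given by (2.5) and $e'z\le k$, where $b$ and $k$ are part of the input.*

*Remark 3.3.* The proofs also give NP-hardness when $\sigma^2$ is a rational input restricted to any fixed neighborhood of one of these algebraic values.

*Remark 3.4.* Hardness of (2.6) necessarily involves high precision. The minimizer in (2.1) satisfies $\|x\|_\infty\le\|y\|_\infty$, and rounding it to a grid of mesh $\delta$ costs at most $(4+\kappa)n\delta^2$. For fixed $\sigma$ and $\Pi$, a shortest path computation therefore solves (2.6) within an additive error $\varepsilon$, in a number of operations polynomial in $n$, $\|y\|_\infty$ and $1/\varepsilon$; compare [5, 11].

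## 4. Reductions

### 4.1. An encoding theorem

A *design* consists of binary words $A_0,A_1,A_*$ of equal length and a word $F$ containing a zero. We require that $A_0$ and $A_1$ *differ in at least two positions*. Appending the same number of copies of $F$ to $A_0,A_1,A_*$ gives *blocks* $B_0,B_1,B_*$ of a common length $\ell$. A *gadget* is the word

$$B_0B_1B_1B_1B_0B_0B_0B_1 .$$

The reference pattern $z^\emptyset\in\{0,1\}^n$ consists of $m$ gadgets, with a buffer $B_*^\ell$ before, between and after them. This takes $n_0=(m+1)\ell^2+8m\ell$ positions. If $n>n_0$, we append zeros.

Each of the $8m$ blocks in a gadget is a *switch*. Its *sites* are the positions at which $B_0$ and $B_1$ differ, and *flipping* it exchanges $B_0$ and $B_1$. For a set $U$ of switches, let $z^U$ be the pattern obtained by flipping them. Let $C_h$ be the set of switches of gadget $h$. For $\xi\in\{0,1\}^m$, let $U(\xi)$ be the union of the sets $C_h$ with $\xi_h=1$.

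A design is *balanced* if one of the following holds:

- $A_0$ and $A_1$ differ in exactly two positions and have the same number of ones;
- $A_0$ and $A_1$ differ in exactly three positions and $A_0\le A_1$.

**THEOREM 4.1.** *Fix a design. For every sufficiently large block length $\ell$, there is an algebraic $\sigma^2=\Theta(\ell^2)$ with the following property. Given integers $a_0,\dots,a_m$ and $n\ge n_0$, there are data $y$, prices $\tau_j$ for the switches, and $\eta>0$ such that*

$$E(U)=f(z^U)-f(z^\emptyset)+\sum_{j\in U}\tau_j$$

*satisfies*

$$E(U(\xi))=\eta^2\Big[\Big(\sum_{h=1}^ma_h\xi_h-a_0\Big)^2-a_0^2\Big],\qquad E(U)\ge\eta^2\ \text{ for all other }U. \tag{4.1}$$

*The number $\log(1/\eta)$ is polynomial in $n$ and the encoding length of $a$. The vectors $y$ and $\tau$ can be computed to any number of bits, in time polynomial in these quantities and that number. If the design is balanced, one can also ensure that $\sum_{j\in U}\tau_j=0$ whenever $e'z^U=e'z^\emptyset$.*

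The proof is deferred to §5. We always take $\ell$ large enough that $\sigma\ge1$.

Say that an instance of (2.2) or (2.6) *represents* the equation $\sum_ha_h\xi_h=a_0$ if the following holds whenever the equation has a binary solution: the optimal patterns are exactly the $z^{U(\xi)}$ with $\xi$ a solution, and every other pattern is worse by at least $2^{-\mathrm{poly}}$.

To prove NP-hardness, it suffices to construct representing instances that can be approximated in polynomial time. Indeed, since $\|x\|_\infty\le\|y\|_\infty$ at the minimum in (2.1), rounding $y$ and $c$ to polynomially many bits changes every finite objective value by less than a quarter of the gap. The same holds if $\sigma^2$ is rounded too. An optimal pattern of the rounded instance then yields a solution of the subset sum equation whenever one exists.

### 4.2. Dependent local priors

We first show that every dependent prior contains a switch. We identify patterns with their supports.

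**PROPOSITION 4.2.** *If $\Pi$ is dependent, there are a finite set $S\subset\mathbb Z$ and costs $c^0\in\mathbb Q^S$ such that exactly two sets $T\subseteq S$ minimize $\Pi(T)+\sum_{i\in T}c^0_i$. These sets differ in at least two elements.*

*Proof.* Let $\lambda$ be the common value of $\Pi$ on singletons.

If $\lambda=\infty$, take a minimal nonempty $S$ with $\Pi(S)<\infty$, and set $c_i^0=-\Pi(S)/|S|$. Then $|S|\ge2$, and the minimizers are $\emptyset$ and $S$.

If $\lambda<\infty$, absorb $\lambda$ into the costs, so that $\lambda=0$. Take a minimal $S$ with $\Pi(S)\ne0$. Then $|S|\ge2$, and $\Pi$ vanishes on the proper subsets of $S$. If $\Pi(S)<0$, the costs above again give the minimizers $\emptyset$ and $S$. If $\Pi(S)>0$, choose distinct $i,j\in S$ and a rational $0<\varepsilon<\min\{1,\Pi(S)\}$. Give $i$ and $j$ cost $-\varepsilon$, and the other elements cost $-1$. The minimizers are $S\setminus\{i\}$ and $S\setminus\{j\}$. ∎

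*Proof of Theorem 3.1.* Let $A_0,A_1$ be the indicator words of the two minimizers on an interval containing $S$, each followed by $R$ zeros. Let $A_*$ consist of zeros, and let $F=0$. Apply Theorem 4.1.

*Statement 1.* Extend $c^0$ to $\mathbb R^n$ by repeating it on the copy of $S$ in each switch, and by giving all other positions a sufficiently large cost of order $n$. No window of length $R+1$ meets two copies of $S$. Hence the minimizers of $\Pi(z)+(c^0)'z$ are exactly the patterns $z^U$, and all other patterns are worse by at least a constant $\delta>0$.

Define $c^1$ by placing $\pm\tau_j$ on one site of switch $j$, with the sign chosen so that $(c^1)'(z^U-z^\emptyset)=\sum_{j\in U}\tau_j$. Choose a rational $\varepsilon>0$ of polynomial length with $\varepsilon^2(\kappa\|y\|^2+\|c^1\|_1)\le\delta/4$. With data $\varepsilon y$ and costs $c^0+\varepsilon^2c^1$, the objective of (2.6) is

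$$\Pi(z)+(c^0)'z+\varepsilon^2\big(f(z)+(c^1)'z\big),$$

where $f$ still refers to $y$. Since $0\le f\le\kappa\|y\|^2$, the last term has absolute value at most $\delta/4$. By (4.1), this instance represents the equation, with gap $\delta_*=\min\{\delta/2,\varepsilon^2\eta^2\}$.

*Statement 2.* Weight the equations defining $\Xi$ by successive powers of a large integer and add them. This gives one equation with the same binary solutions. Take the instance that represents it, with optimal value $\zeta$, and let $\mathcal P$ be the convex hull of its optimal patterns.

On $X_n$, the affine objective is at least $\zeta+\delta_*\operatorname{dist}_\infty(z,\mathcal P)$. This bound is convex and continuous, so it holds on $\operatorname{cl\,conv}(X_n)$. The optimal face therefore projects exactly onto $\mathcal P$. Reading $z_i$ or $1-z_i$ at one site of each gadget maps $\mathcal P$ onto $\operatorname{conv}(\Xi)$. Finally, $n_0=O(m)$.

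*Statement 3.* Consider the equations $\xi_i+\xi_j=2\xi_{ij}+\bar\xi_{ij}$ for $1\le i<j\le d$. They have $d^2$ binary variables and force $\xi_{ij}=\xi_i\xi_j$. Thus the correlation polytope $\operatorname{conv}\{\xi\xi':\xi\in\{0,1\}^d\}$, with $d=\Omega(\sqrt n)$, is an affine image of a face of $\operatorname{cl\,conv}(X_n)$. Adding the equation of this face and projecting does not increase the size of a formulation.

Every semidefinite formulation of the correlation polytope has size $2^{\Omega(d^{2/13})}$ [13]. Every formulation over a product of $2\times2$ positive semidefinite cones has $2^{\Omega(d)}$ factors [9]. A second-order cone of dimension $p$ can be represented with $O(p)$ such factors [3]. Both bounds follow. ∎

*Remark 4.3.* The recent preprint [15] gives a bound of $2^{\Omega(d)}$ for semidefinite formulations of the perfect matching polytope of $K_d$. Combined with statement 2, it raises the semidefinite bound to $2^{\Omega(\sqrt n)}$ as well.

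### 4.3. The three priors

*Proof of Theorem 3.2.* Apply Theorem 4.1 with $n=n_0$ and the following balanced designs.

| Case | $A_0$ | $A_1$ | $A_*$ | $F$ |
|---|---|---|---|---|
| 1 | $1\,0^b\,1\,0\,0^b$ | $1\,0^b\,0\,1\,0^b$ | $1\,0^{b+1}\,1\,0^b$ | $1\,0^b$ |
| 2 | $1^{b+1}\,0$ | $0\,1^{b+1}$ | $0^{b+2}$ | $0$ |
| 3 | $10001$ | $11111$ | $00000$ | $0$ |

Call a position *forced* if it equals one in every $z^U$. Replace the data at all forced positions by a number $\Lambda$. This does not change any $f(z^U)$. A pattern that retains a forced observation $i$ has

$$f(z)\ge\min_{x_i}\Big\{\frac{x_i^2}{i}+\kappa(\Lambda-x_i)^2\Big\}=\frac{\Lambda^2}{i+\sigma^2}.$$

Take $\Lambda$ so that this exceeds $f(z^\emptyset)+n\ln(2\pi\sigma^2)+1$ for all $i$. In each case below $z^\emptyset$ is feasible, so only patterns containing all forced positions need to be considered.

*Case 1.* Every position that is neither forced nor a site lies within distance $b$ of a forced position, and so must be zero. The two sites of a switch are adjacent, so at most one is discarded. If neither is, discarding one is feasible, does not increase $f$, and gains $\ln(2\pi\sigma^2)>1$. The remaining patterns are exactly the $z^U$.

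*Case 2.* Set $k=8m(b+1)$. Each switch has $b$ consecutive forced positions, and (2.4) requires $b+1$ outliers within distance $b$ of the first of them. This exhausts the budget. Different switches are far apart, so (2.4) requires the $b+1$ outliers of a switch to lie within distance $b$ of each other. They are therefore consecutive, which leaves the two choices $A_0$ and $A_1$. Again we obtain exactly the $z^U$.

*Case 3.* Set $k=28m$ and $b=24m$. The $16m$ forced positions leave $16m-1$ interior gaps and two end gaps. Unless it is filled with outliers, an interior gap contributes at least two to (2.5), and an end gap at least one. These contributions total $32m$, so at least $4m$ gaps must be filled, using at most $12m$ further outliers. The gap formed by the sites of a switch has length three, and all other gaps are longer. We thus obtain exactly the $z^U$ with $e'z^U=e'z^\emptyset$. These include every $z^{U(\xi)}$.

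In all three cases the remaining patterns have as many outliers as $z^\emptyset$. Their prices sum to zero, so the objective of (2.2) equals $E(U)$ plus a constant. By (4.1), the instance represents the equation. ∎

## 5. Proof of Theorem 4.1

### 5.1. Main idea and proof outline

Flipping a switch has two effects. It pulls on the fitted curve, and it changes how the curve responds to every other pull. We want only the first effect, which produces a quadratic function of the flips. The second cannot be treated as a small error, because the interactions needed between distant gadgets are exponentially small in $m$. We cancel it exactly.

The proof has three steps.

1. We choose $\sigma$ so that flipping a whole gadget does not change its transfer matrix (Proposition 5.1). The second effect then vanishes for whole gadgets (Proposition 5.4).
2. We choose the data so that flipping only part of a gadget is expensive. At the same time, we prescribe the gadget's cost, its pull to the left and its pull to the right (Proposition 5.5). This step needs two sites per switch.
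3. We give the two pulls opposite signs, which produces the square in (4.1).

### 5.2. Formal proof

Asymptotic notation refers to $\ell\to\infty$ with the design fixed. All estimates are uniform in $m$, in $n$ and in the choice of gadget. Let $\nu>0$ be the fraction of zeros in $F$, and write $\kappa=\theta^2/(\nu\ell^2)$ with $\theta>0$.

For a pattern $z$, consider the recursion

$$x_{i+1}-2x_i+x_{i-1}=\kappa_ix_i,\qquad\kappa_i=\kappa(1-z_i),\qquad i=1,\dots,n. \tag{5.1}$$

Call $(x_i,\ell(x_{i+1}-x_i))'$ the *state* at $i$. It is obtained from the state at $i-1$ through the matrix

$$\begin{pmatrix}1&1/\ell\\ \ell\kappa_i&1+\kappa_i\end{pmatrix},$$

which has determinant one. The *transfer matrix* of a word is the corresponding product. The transfer matrix of $F$ is $I+\frac{|F|}{\ell}\begin{pmatrix}0&1\\\theta^2&0\end{pmatrix}+O(\ell^{-2})$, where $|F|$ is its length. Those of $A_0,A_1,A_*$ are $I+O(1/\ell)$. Hence the transfer matrices of all three blocks converge, locally uniformly in $\theta>0$, to

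$$T(\theta)=\begin{pmatrix}\cosh\theta&\theta^{-1}\sinh\theta\\ \theta\sinh\theta&\cosh\theta\end{pmatrix}. \tag{5.2}$$

**PROPOSITION 5.1.** *There is $\theta_*>0$ such that, for all large $\ell$, some $\theta=\theta_*+o(1)$ gives a gadget and its fully flipped version the same transfer matrix. The numbers $\kappa$, $\theta$ and $g=\exp(-\theta_*)$ are algebraic.*

*Proof.* Let $P,Q$ be the transfer matrices of $B_0,B_1$, and let $t_P,t_Q,t_{PQ}$ be the traces of $P,Q,PQ$. The two matrices to be compared are $PQ^3P^3Q$ and $QP^3Q^3P$.

By the Cayley–Hamilton theorem, $P^3=(t_P^2-1)P-t_PI$, and similarly for $Q$. The same theorem shows that the differences

$$(PQ)^2-(QP)^2,\qquad P^2Q-QP^2,\qquad PQ^2-Q^2P$$

equal $PQ-QP$ multiplied by $t_{PQ}$, $t_P$ and $t_Q$, respectively. Expanding gives

$$PQ^3P^3Q-QP^3Q^3P=\Big[(t_P^2-1)(t_Q^2-1)t_{PQ}-t_Pt_Q(t_P^2+t_Q^2-3)\Big](PQ-QP).$$

By (5.2), the bracket converges locally uniformly to $t^3-6t^2+8t-2$, where $t=4\cosh^2\theta$. This cubic is strictly increasing on $[4,\infty)$, and takes the values $-2$ at $4$ and $13$ at $5$. It therefore changes sign at a unique $\theta_*>0$, and the bracket has a zero $\theta=\theta_*+o(1)$.

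For large $\ell$ the bracket is a nonzero polynomial in $\kappa$ with rational coefficients. Hence $\kappa$ and $\theta$ are algebraic. So is $g$, because $(g+g^{-1})^2$ is a root of the cubic. ∎

We use this $\theta$ from now on. Let $u,w$ solve (5.1) for $z^\emptyset$, with $u_0=0$, $u_1=1$, $w_{n+1}=w_n$ and $w_0=1$. Then $u$ is increasing, $w$ is positive and nonincreasing, and $u_{i+1}w_i-u_iw_{i+1}=1$ for all $i$. Since $\kappa\le1$,

$$3^{-n}\le w_i\le1\le u_i\le3^n\qquad(1\le i\le n). \tag{5.3}$$

Let $J=\Sigma^{-1}+\kappa\operatorname{diag}(e-z^\emptyset)$ and $G=J^{-1}$. Direct multiplication shows that

$$G_{ij}=u_iw_j\qquad(i\le j). \tag{5.4}$$

**PROPOSITION 5.2.** *Let $p_1<\dots<p_8$ be the positions immediately preceding the blocks of a gadget. Then*

$$\frac{u_{p_j}}{u_{p_{j+1}}}=g+o(1),\qquad\frac{w_{p_{j+1}}}{w_{p_j}}=g+o(1),\qquad u_{p_j}w_{p_j}=\frac{\ell}{2\theta}(1+o(1)).$$

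*For a site $i$ of the block following $p=p_j$,*

$$\frac{u_i}{u_p}=1+\frac{\theta(i-p)+o(1)}{\ell},\qquad\frac{w_i}{w_p}=1-\frac{\theta(i-p)+o(1)}{\ell}.$$

*Across each buffer, $u$ grows by a factor $\exp(\Omega(\ell))$.*

*Proof.* The positive matrix $T(\theta_*)$ has Perron vector $(1,\theta_*)'$ and Perron eigenvalue $1/g$. Its powers map all directions in the nonnegative quadrant uniformly toward this vector. The state of $u$ is nonnegative, and for each fixed $d$ the transfer matrix of the $d$ blocks before $p$ tends to $T(\theta_*)^d$. Letting first $\ell$ and then $d$ grow, we find that the state of $u$ at $p$ is $u_p(1,\theta+o(1))'$.

Apply the same argument backward to $w$, after changing the sign of the second coordinate. Its state at $p$ is $w_p(1,-\theta+o(1))'$.

The two ratios now follow from (5.2), and the product from $u_{p+1}w_p-u_pw_{p+1}=1$. Sites lie $O(1)$ steps from $p$, and each step matrix is $I+O(1/\ell)$, which gives the expansions. Finally, every block multiplies $u$ by at least the upper left entry of its transfer matrix. This entry tends to $\cosh\theta_*>1$. ∎

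Let $\mathcal I$ be the set of all sites. A set of switches used as a subscript denotes restriction to its sites. Vectors on sites are extended by zero when needed. Define matrices indexed by $\mathcal I$:

$$D=\kappa\operatorname{diag}(2z_i^\emptyset-1),\qquad K=D^{-1}+G_{\mathcal I\mathcal I}.$$

Thus $D_{ii}$ is the change in $\kappa_i$ caused by a flip. By (5.4) and Proposition 5.2, the row sums of $G_{\mathcal I\mathcal I}$ are $O(\ell)$. The diagonal entries of $D^{-1}$ have magnitude $\Theta(\ell^2)$. Hence every $K_{UU}$ is invertible, and

$$\|K_{UU}^{-1}\|=O(\ell^{-2}). \tag{5.5}$$

We parametrize the data by their residuals $r$ under the reference fit.

**PROPOSITION 5.3.** *Let $r$ be supported on $\mathcal I$, and let $y=r+\kappa\Sigma((e-z^\emptyset)\circ r)$. Then*

$$f(z^U)-f(z^\emptyset)=r_U'K_{UU}^{-1}r_U .$$

*Proof.* The vector $y-r$ satisfies the optimality conditions of (2.1) for $z^\emptyset$. At $x=y-r+\Delta$, the objective for $z^U$ therefore equals

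$$f(z^\emptyset)+\Delta'J\Delta+(r_U-\Delta_U)'D_{UU}(r_U-\Delta_U).$$

This function is strictly convex. At its minimizer, $\Delta=G\varphi$ with $\varphi=D_{UU}(r_U-\Delta_U)$. Thus $K_{UU}\varphi=r_U$, and the last two terms sum to $\varphi'K_{UU}\varphi$. ∎

**PROPOSITION 5.4.** *For every gadget $C$, the bilinear form defined by $K_{CC}^{-1}$ vanishes on $\operatorname{span}\{u_C,w_C\}$.*

*Proof.* Let $x\in\{u,w\}$, and let $\tilde x$ be the solution of (5.1) for $z^C$ that has the same state as $x$ just before the gadget. By Proposition 5.1, the two also have the same state after it. Thus $\Delta=\tilde x-x$ is supported inside the gadget.

Subtracting the recursions gives $J\Delta=-\varphi$, where $\varphi=D_{CC}\tilde x_C$. Therefore

$$x_C=\tilde x_C+G_{CC}\varphi=K_{CC}\varphi.$$

For $\bar x\in\{u,w\}$, we obtain $\bar x_C'K_{CC}^{-1}x_C=\bar x'\varphi=-(J\bar x)'\Delta$. This is zero, because $J\bar x$ is supported on $\{1,n\}$. ∎

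We now choose residuals and prices. For a gadget $C$, let $\varphi_C=K_{CC}^{-1}r_C$. By (5.4), flipping $C$ alone changes the fit by $(w'\varphi_C)u$ on its left and by $(u'\varphi_C)w$ on its right. These two coefficients are its pulls. Define

$$\Psi_C=\Big(\frac{\ell\,w'\varphi_C}{w_{p_1}},\ \frac{\ell\,u'\varphi_C}{u_{p_8}},\ \theta\ell\,E(C)\Big).$$

**PROPOSITION 5.5.** *There are constants $\delta_0,\delta_1>0$ such that the following holds for all large $\ell$. Given a target in $\mathbb R^3$ of norm at most $\delta_1$ for each gadget, there are $r$ and $\tau$ such that:*

1. *each $\Psi_C$ equals its target;*
2. *$\theta\ell\,E(V)\ge\delta_0$ for every nonempty set $V$ of switches that contains no whole gadget.*

*The entries of $r$ and $\tau$ are bounded in terms of $\ell$ and the design. For balanced designs with two sites, one can take $\tau=0$.*

*Proof.* Write $K=M+H$, where $M$ consists of the diagonal blocks $M_j$ of the individual switches. We set $r=M\psi$ and choose $\psi$. Since $r_U=(K_{UU}-H_{UU})\psi_U$,

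$$E(U)=\sum_{j\in U}(\psi_j'M_j\psi_j+\tau_j)-\psi_U'H_{UU}\psi_U+(H_{UU}\psi_U)'K_{UU}^{-1}(H_{UU}\psi_U), \tag{5.6}$$

$$\varphi_C=\psi_C-K_{CC}^{-1}H_{CC}\psi_C. \tag{5.7}$$

*Choice of $\psi$.* Each gadget has its own parameters $q=(\rho_1,\rho_8,\gamma)$. They range over a fixed compact ball, specified below, on which $\rho_1,\rho_8>0$. Number the switches of the gadget $1,\dots,8$. In switch $j$, take two sites $i_1<i_2$ and set

$$\psi_j=\frac{\mu_j}{\ell}\,e_{i_1}+\frac{d_j}{\theta(i_2-i_1)}\,(e_{i_2}-e_{i_1}),\qquad
(\mu_j,d_j)=\begin{cases}(0,\rho_1)&j=1,\\(1,0)&2\le j\le7,\\(0,-\rho_8)&j=8.\end{cases} \tag{5.8}$$

Proposition 5.2 gives

$$w'\psi_j=\frac{w_{p_j}}{\ell}(\alpha_j+o(1)),\qquad u'\psi_j=\frac{u_{p_j}}{\ell}(\beta_j+o(1)), \tag{5.9}$$

where

$$\alpha=\mu-d=(-\rho_1,1,\dots,1,\rho_8),\qquad\beta=\mu+d=(\rho_1,1,\dots,1,-\rho_8).$$

For $j<l$, let $\Gamma_{jl}=\Gamma_{lj}=g^{l-j}\beta_j\alpha_l$. The two negative entries $\alpha_1$ and $\beta_8$ never occur in these products, so *all $\Gamma_{jl}$ are positive*. Choose the prices so that

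$$\theta\ell\,(\psi_j'M_j\psi_j+\tau_j)=\frac12\sum_{l\ne j}\Gamma_{jl}+\gamma\,\mathbb 1_{\{j=1\}}. \tag{5.10}$$

*Balanced designs with two sites.* Here we satisfy (5.10) with $\tau_j=0$ by perturbing (5.8), keeping $\alpha,\beta,\Gamma$ as defined above. The two entries of $D$ at the switch have opposite signs. Also, $G_{i_1i_1}=O(\ell)$, and $G\preceq\Sigma$ gives $(e_{i_2}-e_{i_1})'G(e_{i_2}-e_{i_1})\le i_2-i_1$. Thus, as a quadratic form in $(\mu_j,d_j)$,

$$\frac1\ell\,\psi_j'M_j\psi_j=\pm\frac{2\nu}{\theta^3(i_2-i_1)}\,\mu_jd_j+\big(\text{a form with coefficients }O(1/\ell)\big).$$

Equation (5.10) asks that this take a value of order $\ell^{-2}$. Keep the nonzero coordinate of $(\mu_j,d_j)$ in (5.8), and let the other vary in $[-1,1]$. The derivative in that coordinate is bounded away from zero. Hence there is a unique solution, which is $O(1/\ell)$ and continuous in $q$. Estimate (5.9) remains valid.

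*Estimates.* If switch $j$ lies to the left of site $i$, then $(G\psi_j)_i=w_i\,u'\psi_j$. If it lies to the right, then $(G\psi_j)_i=u_i\,w'\psi_j$. By (5.9) and Proposition 5.2, these numbers are $O(1)$, and are smaller by a factor $\exp(-\Omega(\ell))$ for each intervening buffer. Hence every entry of $H_{UU}\psi_U$ is $O(1)$. By (5.5), the last term of (5.6) is $O(|U|\ell^{-2})$, and (5.7) gives $\varphi_C=\psi_C+O(\ell^{-2})$.

For $j<l$ in the same gadget,

$$2\psi_j'G\psi_l=2(u'\psi_j)(w'\psi_l)=\frac{\Gamma_{jl}+o(1)}{\theta\ell}.$$

Pairs in different gadgets contribute $o(|U|/\ell)$ in total. Let $\chi\in\{0,1\}^8$ indicate which switches of a gadget belong to $U$. Combining (5.6) and (5.10), we obtain, uniformly in the parameters,

$$\theta\ell\,E(U)=\sum_{C:\ C\cap U\ne\emptyset}\Big[\frac12\sum_{j<l}\Gamma_{jl}(\chi_j-\chi_l)^2+\gamma\chi_1+o(1)\Big]. \tag{5.11}$$

With $\bar g=g+g^2+\dots+g^6$, equations (5.9) and (5.11) give

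$$\Psi_C(q)=\big(\bar g-\rho_1+g^7\rho_8,\ \ \bar g+g^7\rho_1-\rho_8,\ \ \gamma\big)+o(1). \tag{5.12}$$

*Choice of the parameters.* Since $g<1$, the affine map in (5.12) can be written $L(q-q_*)$, where $L$ is invertible and

$$q_*=(\rho_*,\rho_*,0),\qquad\rho_*=\frac{\bar g}{1-g^7}>0.$$

At $q_*$, the main term of the bracket in (5.11) is positive for every nonconstant $\chi$. Take a closed ball around $q_*$ on which $\rho_1,\rho_8>0$ and this term is at least some $2\delta_0>0$. For large $\ell$, statement 2 then holds for all choices of parameters in the ball.

The function $\Psi_C$ depends continuously on the parameters of $C$, and on no others. For a target $\bar\Psi$, consider the map

$$q\mapsto q+L^{-1}\big(\bar\Psi-\Psi_C(q)\big)=q_*+L^{-1}\bar\Psi+o(1).$$

If $\delta_1$ is small and $\ell$ is large, it maps the ball into itself. By Brouwer's theorem it has a fixed point, which gives statement 1. ∎

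*Proof of Theorem 4.1.* Fix a large $\ell$. From here on, constants may depend on it. For a small rational constant $\delta_2>0$, let

$$\eta=\frac{\delta_2}{n\,3^n\big(1+\sum_{h=0}^m|a_h|\big)}.$$

By (5.3) and Proposition 5.5, we can arrange that, for every $h$,

$$u'\varphi_{C_h}=\eta a_h,\qquad w'\varphi_{C_h}=-\eta a_h,\qquad E(C_h)=\eta^2(a_h^2-2a_0a_h). \tag{5.13}$$

*Proof of (4.1).* Write $U$ as a disjoint union $U(\xi)\cup V$, where $V$ contains no whole gadget. We evaluate $r_U'K_{UU}^{-1}r_U$ by taking Schur complements with respect to the whole gadgets, from left to right.

By (5.4), each column of $K$ that links a gadget $C$ to an outside site is a multiple of $u_C$ or $w_C$. By Proposition 5.4, eliminating $C$ therefore leaves the rest of the matrix unchanged, and modifies only the vector. The same proposition shows that adding a multiple of $w_C$ to $r_C$ does not change the pulls of $C$. By induction, when $C_h$ is reached, its part of the vector is

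$$r_{C_h}-w_{C_h}\sum_{l<h}\xi_l\,u'\varphi_{C_l}.$$

Using Proposition 5.4 once more, its contribution, including prices, is

$$E(C_h)-2(w'\varphi_{C_h})\sum_{l<h}\xi_l\,u'\varphi_{C_l}=\eta^2\Big(a_h^2-2a_0a_h+2a_h\sum_{l<h}a_l\xi_l\Big).$$

Summing over the whole gadgets gives the exact identity

$$E(U)=\eta^2\Big[\Big(\sum_ha_h\xi_h-a_0\Big)^2-a_0^2\Big]+(r_V-\Delta_V)'K_{VV}^{-1}(r_V-\Delta_V)+\sum_{j\in V}\tau_j,$$

where $\Delta=\sum_h\xi_hG\varphi_{C_h}$. For $V=\emptyset$, this is the first part of (4.1).

Suppose $V\ne\emptyset$. By (5.3), (5.4) and (5.13), each entry of $\Delta_V$ is at most $\delta_2/n$ in absolute value. Since $\|r\|=O(\sqrt n)$, the last two terms equal $E(V)+O(\delta_2)$. The first term is at least $-\delta_2^2$. Hence $E(U)\ge\delta_0/(\theta\ell)-O(\delta_2)\ge\eta^2$ when $\delta_2$ is small.

*Balanced designs.* With two sites, we already have $\tau=0$. With three sites, the entries of $D$ at switch $j$ have a common sign $\iota_j\in\{\pm1\}$. Since $\ell$ is large, $\iota_jM_j$ is positive definite. Choose a unit vector $\hat\psi_j$ on the three sites that is orthogonal to $u$ and $w$. By (5.4), $H\hat\psi_j=0$. Adding a multiple of $\hat\psi_j$ to $\psi_j$ therefore affects only the first sum in (5.6), and it can increase $\iota_j\psi_j'M_j\psi_j$ by any nonnegative amount.

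Take an integer $\Lambda\ge\max_j|\tau_j|$. Increase this quantity by $\Lambda+\iota_j\tau_j$, and replace $\tau_j$ by $-\Lambda\iota_j$. No value $E(U)$ changes. Flipping switch $j$ changes the number of outliers by $-3\iota_j$, so the new prices sum to zero over $U$ whenever $e'z^U=e'z^\emptyset$.

*Computation.* The vectors $u,w$ have entries in the fixed number field $\mathbb Q(\theta,g)$, and can be computed from (5.1) in polynomial time. For each gadget, the conditions on $q$, $\psi$ and $\tau$ form a system of polynomial equations and inequalities. It has a bounded number of variables and constraints, bounded degree, and coefficients of polynomial length in this field. We have shown that it is feasible.

Adjoin $\theta$ and $g$ as variables, specified by their minimal polynomials and isolating intervals, to obtain a system with integer coefficients. With a fixed number of variables, a solution of such a system can be found and approximated to any number of bits in polynomial time [2, Chapters 10–13]. Finally, $r=M\psi$, and $y$ is given by Proposition 5.3. ∎

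## 6. Conclusions

Among stationary finite-range priors, independence marks the exact limit of tractability of problem (2.6) over all noise levels, unless P = NP. For every other such prior, the convexification of [10] cannot be extended to an ideal conic quadratic or semidefinite formulation of polynomial size that is valid at every noise level.

Our proof uses special variances at which two transfer matrices coincide. It does not determine the complexity at every fixed variance. In particular, the case of unit spacing and $\sigma=1$, used in the examples of [10], is not settled here.
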